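\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CS}{\mathcal{C}_S}
\newcommand{\Sh}{S^{1/2}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\title{Privacy-Preserving Cram\'er--Rao Lower Bound Under Log-Concave Noise:
The Exact Factor by Which the Gaussian Mechanism Can Be Beaten}
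\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ke, Wang and Zhang bounded the accuracy of identifying $\theta$ in $y=H\theta+w$ when the released data carry Fisher information at most $S$ about $y$. They showed that a Gaussian mechanism is optimal when $w$ is Gaussian. This paper determines the largest possible gain over that mechanism when $w$ is log-concave. For every $H$, every $S$ and every dimension, the Fisher information matrix for $\theta$ under any admissible mechanism is at most
\[
C_*=\max_{\lambda>0}\,(1-e^{-\lambda})(1+1/\lambda)=1.2984\ldots
\]
times that under the Gaussian mechanism. The same factor limits the gain in finite-sample minimax mean squared error, and in filtering error for linear systems with log-concave initial state and noises. High-dimensional systems with dependent noise components show that $C_*$ cannot be lowered. A second lower bound for log-concave noise is never below that of Ke, Wang and Zhang, and can exceed it by an arbitrarily large factor. Without log-concavity, the gain in Fisher information over the Gaussian mechanism is unbounded.
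\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}

A sensor that holds sensitive measurements must randomize them before anyone may use them for identification. The simplest choice is to add Gaussian noise. This needs no model of the system, and it can be done as the data arrive. The alternative is a mechanism tailored to the system, which may be nonlinear and may need a trusted center that sees all measurements at once. A designer would like to know how much accuracy such an effort can buy.

\citet{ke2025} studied the system $y=H\theta+w$ under the privacy constraint $\I_z(y)\le S$, where $\I_z(y)$ is the Fisher information that the output $z$ carries about $y$. They obtained a privacy-preserving Cram\'er--Rao lower bound (CRLB) valid for all admissible mechanisms. For Gaussian $w$, the Gaussian mechanism attains their bound, so tailoring buys nothing. For other noises they proved attainability at the level of convergence rates, under a constraint on the trace of $\I_z(y)$. The possible gain under the matrix constraint was left undetermined.

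This paper determines that gain over the class of log-concave noises. The class contains Gaussian, Laplacian, logistic and exponential noises, uniform noises on convex bodies, and their invertible linear transformations. No mechanism reduces the CRLB or the minimax mean squared error (MSE) of the Gaussian mechanism by more than $1-1/C_*=22.98\ldots\%$, and this figure is exact.

\subsection{Related Literature}

Fisher information was developed as a privacy metric by \citet{farokhi2019} and \citet{hannun2021}. The bound of \citet{ke2025} has the form of the Fisher information inequality \citep{zamir1998}, and it depends on the noise only through its Fisher information matrix. In differential privacy, \citet{dong2021} and \citet{wei2026} prove optimality properties of Gaussian noise in high dimension. Their competitors are other additive noises applied to a given query, whereas the competitors here are arbitrary channels.

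\citet{jaffe2026} prove a Cram\'er--Rao inequality for a weighted sum of the variance and the Dirichlet energy of an estimator, and attain it asymptotically. Their bound is expressed through a partial differential equation that depends on the model. A functional of the same kind is an intermediate quantity below. Our task is to compare it sharply with the error of one fixed mechanism.

The closest analytic work concerns log-concave measures under the heat flow. \citet{kp2021} showed that, for log-concave $Y$ and independent standard Gaussian $d$, the $L^2$ norm of $\E[\varphi(Y)\mid Y+\sqrt u\,d]$ is log-convex in $u$. \citet{ko2024} showed that the squared maximal correlation of this channel lies between $e^{-u\lambda_1}$ and $1/(1+u\lambda_1)$, where $\lambda_1$ is the spectral gap of $Y$. \citet{kl2022} related the channel to the spectral measure, up to universal constants. Our proof starts from the identities of Klartag and Putterman. It applies them to two functions at once, and then uses a maximum principle for matrix curves of the kind found in complex interpolation \citep{cs1993}. This step produces the exact constant.

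\subsection{Main Contributions}

\begin{enumerate}[label=\roman*),leftmargin=2em]
\item For log-concave noise, every admissible mechanism with $\I_z(y)\le S$ has Fisher information for $\theta$ at most $C_*$ times that of the Gaussian mechanism with the same $S$. The comparison holds in the matrix order and allows singular $S$. A second bound dominates that of \citet{ke2025} (Theorem~\ref{thm:crlb} and Corollary~\ref{cor:crlb}).

\item For log-concave noise, the Gaussian mechanism followed by the Pitman estimate is minimax within the factor $C_*$. This holds at every sample size, against all admissible mechanisms and all estimates, biased or not. In linear filtering with log-concave initial state and noises, the sequential Gaussian mechanism is within $C_*$ of the optimum at all times (Theorem~\ref{thm:minimax} and Corollary~\ref{cor:filter}).

\item The factor $C_*$ is exact. More generally, the exact factor is found for the Gaussian mechanism run at any privacy level $S/u$, $u>0$. The extremal systems have a scalar parameter, growing measurement dimension and dependent noise components (Theorem~\ref{thm:sharp}).

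\item Two scalar examples mark the scope of the theory. The bound of \citet{ke2025} can be too small by any factor for log-concave noise. No finite factor works in i) once log-concavity is dropped (Section~\ref{sec:ex}).
\end{enumerate}

Section~\ref{sec:form} sets up the model. Section~\ref{sec:main} proves the bounds and their sharpness. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:concl} states what remains open. Auxiliary lemmas are proved in the appendix.

\emph{Notation.} Symmetric matrices are compared in the positive semidefinite order. $A^+$ is the pseudo-inverse, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\col\{\cdot\}$ stacks its arguments. For a random vector $X$ with density $p$, $J(X)=\int\nabla p\,\nabla p^\top/p$ is its Fisher information matrix for location. The minimum MSE matrix is
\[
\M(x\mid z)=\E\big[(x-\E[x\mid z])(x-\E[x\mid z])^\top\big].
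\]
Products, linear images and convolutions of log-concave laws are log-concave \citep{prekopa1973}; this is used without further comment.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model and Privacy Mechanisms}

Consider
\begin{equation}\label{sys}
y=H\theta+w,
\end{equation}
with sensitive measurement $y\in\R^m$, known $H\in\R^{m\times n}$ and unknown $\theta\in\R^n$.

\begin{assum}\label{as:lc}
The noise $w$ has a log-concave density $f_w$ on $\R^m$ that does not depend on $\theta$.
\end{assum}

The components of $w$ may be dependent, and $J(w)$ need not be finite.

\begin{defn}[Admissible mechanisms]\label{def:adm}
A mechanism draws $z$ from a conditional density $p(z|y)$ with respect to a $\sigma$-finite measure $\nu$, using fresh randomness. It is admissible if, for $\nu$-almost every $z$, the function $p(z|\cdot)$ has a locally integrable weak gradient, jointly measurable in $(z,y)$. Put $\ell=\nabla_y p/p$ on $\{p>0\}$ and
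\[
\I_z(y)=\E[\ell\ell^\top\mid y].
\]
For $S\ge0$, $\CS$ is the set of admissible mechanisms with $\I_z(y)\le S$ for almost every $y$.
\end{defn}

Weak differentiability takes the place of the continuity and piecewise differentiability required by \citet{ke2025}. The output space is arbitrary.

Write $\E_\eta$ for expectation when $y=\eta+w$. The score of $z$ for $\eta$ is $\dot\ell_\eta=\E_\eta[\ell\mid z]$. Thus
\[
\I_z(\theta)=H^\top\,\E_\eta[\dot\ell_\eta\dot\ell_\eta^\top]\,H,\qquad \eta=H\theta .
\]
An estimate $\hat\theta(z)$ with finite second moment is called \emph{regular} if the derivative of its mean in $\theta$ equals $\E_\eta[\hat\theta\,\dot\ell_\eta^\top]H$. This is the usual hypothesis of the Cram\'er--Rao inequality.

The privacy constraint enters through the following form of that inequality.

\begin{lem}\label{lem:cr}
Let the mechanism belong to $\CS$, let $T$ be a bounded real function of $z$, and put $g(y)=\E[T\mid y]$. Then $g$ agrees almost everywhere with a bounded Lipschitz function, and for almost every $y$,
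\begin{equation}\label{eq:cr}
(v^\top\nabla g(y))^2\le v^\top Sv\;\Var(T\mid y)\qquad\text{for all }v\in\R^m .
\end{equation}
Moreover, $\eta\mapsto\E_\eta T$ is Lipschitz and continuously differentiable, with gradient $\E_\eta\nabla g(y)=\E_\eta[T\dot\ell_\eta]$.
\end{lem}

See the appendix for the proof.

\subsection{The Gaussian Mechanism as a Benchmark}

For $u>0$, let
\begin{equation}\label{gauss}
G_u=\Sh y+\sqrt u\,d,\qquad d\sim\N(0,I_m).
\end{equation}
Then $\I_{G_u}(y)=S/u$. In particular $G_1\in\CS$, and $G_1$ is statistically equivalent to the mechanism $Sy+\N(0,S)$ of \citet{ke2025}. With $J_u=J(\Sh w+\sqrt u\,d)$, we have
\[
\I_{G_u}(\theta)=H^\top\Sh J_u\Sh H,\qquad
uI\le J_u^{-1}\le \Sh\Cov(w)\Sh+uI .
\]
The two inequalities are data processing and the classical Cram\'er--Rao inequality. Hence
\[
\bar N=\int_0^\infty e^{-u}J_u^{-1}\dd u
\]
is finite and positive definite.

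When $H^\top SH$ is invertible and $N>0$, write $\Sigma[N]=(H^\top\Sh N^{-1}\Sh H)^{-1}$. This matrix is nondecreasing in $N$. Define
\[
\Sigma_{\rm G}=\Sigma[J_1^{-1}],\qquad
\Sigma_{\rm av}=\Sigma[\bar N],\qquad
\Sigma_{\rm PPCR}=\Sigma\big[\Sh J(w)^{-1}\Sh+I\big].
\]
The first is the CRLB of the Gaussian mechanism. The third, defined when $J(w)$ is finite, is the bound of \citet{ke2025}. All three coincide for Gaussian $w$.

Finally, put
\begin{equation}\label{Cu}
C(u)=\sup_{\lambda>0}\,(1-e^{-u\lambda})(1+1/\lambda),\qquad C_*=C(1).
\end{equation}
One has $1<C(u)\le1+u$. For $u=1$ the supremum is attained at the positive root $\lambda\approx1.7933$ of $e^\lambda=1+\lambda+\lambda^2$.

\subsection{Problem Statement}

Three questions are addressed.
\begin{enumerate}[label=\roman*),leftmargin=2em]
\item \textbf{Lower bound:} how far below $\Sigma_{\rm G}$ can a mechanism in $\CS$ push the identification error?
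\item \textbf{Attainability:} does the comparison hold for actual estimates, in finite samples and under sequential release?
\item \textbf{Sharpness:} is the resulting factor the best possible?
\end{enumerate}

\section{Main Results}\label{sec:main}

\subsection{Comparison of Minimum Mean Squared Errors}

The following analytic inequality is the core of the paper.

\begin{prop}\label{prop:key}
Let $Y$ have a log-concave density on $\R^m$, and let $Y_u=Y+\sqrt u\,d$ with $d\sim\N(0,I_m)$ independent of $Y$. Let $\E\varphi(Y)^2<\infty$, let $g$ be bounded and Lipschitz, and put
\[
\mathcal E=\E(\varphi(Y)-g(Y))^2+\E\|\nabla g(Y)\|^2 .
\]
Then
\begin{equation}\label{eq:key}
\M(\varphi(Y)\mid Y_u)\le C(u)\,\mathcal E\quad(u>0),\qquad
\int_0^\infty e^{-u}\M(\varphi(Y)\mid Y_u)\dd u\le\mathcal E .
\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1: reduction to matrices.}
Approximate $\varphi$ in $L^2$ by smooth compactly supported functions. Mollify $g$; the mollified functions and their gradients converge boundedly almost everywhere. Then condition $Y$ on a large ball. By Lemma~\ref{lem:cont}, $\M(\varphi(Y)\mid Y_u)$ converges uniformly in $u$ under these approximations, and $\mathcal E$ converges too. So we may assume that $Y$ is bounded, and that $\varphi$ and $g$ are smooth and bounded with bounded derivatives.

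Let $\psi=\col\{\psi_1,\dots,\psi_r\}$, $r\le2$, consist of linear combinations of $\varphi$ and $g$ that form an orthonormal basis of their span in $L^2$. The case $r=0$ is trivial. On the interior of the support of $Y$ we can write $\varphi=a^\top\psi$ and $g=b^\top\psi$. Define
\[
R(u)=\E\big[\E[\psi(Y)\mid Y_u]\,\E[\psi(Y)\mid Y_u]^\top\big],\qquad
D=\big(\E\,\nabla\psi_i(Y)^\top\nabla\psi_j(Y)\big)_{i,j},
\]
with $R(0)=I$. Then
\begin{equation}\label{eq:matrix}
\M(\varphi(Y)\mid Y_u)=a^\top(I-R(u))a,\qquad \mathcal E=\|a-b\|^2+b^\top Db .
\end{equation}
Gaussian convolution is injective on $L^1$, so $R(u)>0$. Estimating $\psi(Y)$ by $\psi(Y_u)$ and applying Taylor's formula gives
\begin{equation}\label{eq:zero}
0\le I-R(u)\le uD+o(u)I\qquad(u\downarrow0).
\end{equation}
By Lemma~\ref{lem:block}, $R$ is smooth on $(0,\infty)$ and satisfies
\begin{equation}\label{eq:block}
R'\le0,\qquad \begin{bmatrix}R''&R'\\R'&R\end{bmatrix}\ge0 .
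\end{equation}
This is where log-concavity is needed.

\textbf{Step 2: a bound on the matrix logarithm.}
Fix $u>0$ and set $\Lambda=-u^{-1}\ln R(u)\ge0$. We claim that
\begin{equation}\label{eq:log}
\Lambda\le D .
\end{equation}
For $c\in\R^r$, $0\le s\le u$ and $t\in\R$, put
\[
x=e^{(s+\mathrm it)\Lambda/2}c\in\mathbb C^r,\qquad F(s,t)=x^*R(s)x .
\]
Since $\partial_sx=\Lambda x/2$ and $\partial_tx=\mathrm i\Lambda x/2$, we get for $0<s<u$
\[
(\partial_s^2+\partial_t^2)F
=x^*R''x+2\operatorname{Re}(x^*R'\Lambda x)+(\Lambda x)^*R(\Lambda x)\ge0
\]
by \eqref{eq:block}. So $F$ is subharmonic in the strip. It is bounded and continuous on the closed strip. It equals $\|c\|^2$ on both edges, because $R(0)=I$ and $R(u)=e^{-u\Lambda}$. The Phragm\'en--Lindel\"of principle gives $F\le\|c\|^2$ throughout.

At $t=0$, as $c$ is arbitrary, this says $R(s)\le e^{-s\Lambda}$. Together with \eqref{eq:zero}, it yields $I-e^{-s\Lambda}\le sD+o(s)I$. Dividing by $s$ and letting $s\downarrow0$ proves \eqref{eq:log}.

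\textbf{Step 3: the first inequality.}
Use \eqref{eq:log}, minimize over $b$, and apply \eqref{Cu} to each eigenvalue of $\Lambda$:
\[
\mathcal E\ge\|a-b\|^2+b^\top\Lambda b
\ge a^\top\Lambda(I+\Lambda)^{-1}a
\ge\frac{a^\top(I-e^{-u\Lambda})a}{C(u)}
=\frac{\M(\varphi(Y)\mid Y_u)}{C(u)} .
\]

\textbf{Step 4: the second inequality.}
For $u>0$ define
\[
\mu(u)=\max_{x\in\R^r}\big\{2x^\top Ra-x^\top(R-R')x\big\}=a^\top R(R-R')^{-1}Ra .
\]
This function is smooth, and $0\le\mu\le\|a\|^2$. At the maximizer $x$,
\[
\mu'=2x^\top R'a-x^\top(R'-R'')x,\qquad
a^\top Ra-\mu=(a-x)^\top R(a-x)-x^\top R'x .
\]
Adding these identities and using \eqref{eq:block},
\[
\mu'-\mu+a^\top Ra=x^\top R''x+2x^\top R'(a-x)+(a-x)^\top R(a-x)\ge0 .
\]
Multiply by $e^{-u}$ and integrate over $(s,\infty)$ to obtain
\[
e^{-s}\mu(s)\le\int_s^\infty e^{-u}a^\top R(u)a\dd u .
\]
Since $R''\ge0$, \eqref{eq:zero} gives $R'(s)\ge(R(s)-I)/s\ge-D-o(1)I$. Taking $x=b$ in the definition of $\mu(s)$ and letting $s\downarrow0$, we find
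\[
2b^\top a-\|b\|^2-b^\top Db\le\int_0^\infty e^{-u}a^\top R(u)a\dd u .
\]
Subtracting both sides from $\|a\|^2$ and using \eqref{eq:matrix} finishes the proof.
\end{proof}

\begin{rem}
A cruder argument is available. By \eqref{eq:zero} and the convexity of $R$, $\M(g(Y)\mid Y_u)\le u\,\E\|\nabla g(Y)\|^2$. The triangle inequality then gives the constant $1+u$. Reaching $C(u)$ requires control of the cross terms between $\varphi$ and $g$, which is what \eqref{eq:log} provides.
\end{rem}

\begin{thm}\label{thm:bayes}
Let $x$ and $y$ be jointly distributed random vectors, where $\E\|x\|^2<\infty$ and $y$ has a log-concave density. Then for every $S\ge0$, every mechanism in $\CS$ and every $u>0$,
\begin{equation}\label{eq:bayes}
\M(x\mid z)\ge\frac{\M(x\mid G_u)}{C(u)},\qquad
\M(x\mid z)\ge\int_0^\infty e^{-s}\M(x\mid G_s)\dd s .
\end{equation}
\end{thm}

\begin{proof}
By taking linear functionals we may assume that $x$ is scalar. We may also assume $S>0$. Indeed, $\CS\subset\mathcal C_{S+\epsilon I}$, and the law of $(x,G_u)$ at level $S+\epsilon I$ converges in total variation to that at level $S$ as $\epsilon\downarrow0$. Lemma~\ref{lem:cont} and dominated convergence then pass \eqref{eq:bayes} to the limit. Replacing $y$ by $\Sh y$, we reduce to $S=I$.

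Let $\varphi(y)=\E[x\mid y]$, let $T$ be a bounded function of $z$, and let $g(y)=\E[T\mid y]$. Since $x$ and $z$ are independent given $y$,
\[
\E(x-T)^2=\M(x\mid y)+\E(\varphi-g)^2+\E\Var(T\mid y)\ge\M(x\mid y)+\mathcal E ,
\]
where the inequality is \eqref{eq:cr}. Likewise $\M(x\mid G_u)=\M(x\mid y)+\M(\varphi(y)\mid G_u)$. Apply Proposition~\ref{prop:key}, recall that $C(u)\ge1$, and take the infimum over $T$.
\end{proof}

\subsection{Privacy-Preserving CRLB Under Log-Concave Noise}

We now return to a deterministic parameter.

\begin{thm}\label{thm:crlb}
Under Assumption~\ref{as:lc}, for every $H$, every $S\ge0$, every mechanism in $\CS$ and every $\theta$,
\begin{align}
\I_z(\theta)&\le C(u)\,\I_{G_u}(\theta)\qquad\text{for all }u>0,\label{eq:F1}\\
\I_z(\theta)&\le H^\top\Sh\bar N^{-1}\Sh H .\label{eq:F2}
\end{align}
In particular, $\I_z(\theta)\le C_*\,\I_{G_1}(\theta)$.
\end{thm}

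\begin{proof}
Fix $\eta=H\theta$. Let $T$ be bounded with $\E_\eta T=0$ and $\E_\eta T^2=1$, and put $\beta=\E_\eta[T\dot\ell_\eta]$. (If no such $T$ exists, then $\dot\ell_\eta=0$.) By Lemma~\ref{lem:cr}, $\beta$ is orthogonal to $\ker S$. So $\beta=\Sh\alpha$ with $\alpha$ in the range of $S$.

We apply Theorem~\ref{thm:bayes} to many copies of the system. Let $\xi\sim\N(0,t^2I_m)$ and
\[
y_k=\eta+\xi/\sqrt K+w_k,\qquad k=1,\dots,K,
\]
where the $w_k$ are independent copies of $w$, independent of $\xi$. The stacked measurement has a log-concave density. Apply the given mechanism independently to each $y_k$, producing $z_k$. The $K$ scores are conditionally independent and centered, so the joint mechanism has privacy level $I_K\otimes S$.

Estimate $x=\beta^\top\xi$ by $\hat x=K^{-1/2}\sum_kT(z_k)$. Given $\xi$, the mean of $\hat x$ is $\sqrt K\,\E_{\eta+\xi/\sqrt K}T$. By Lemma~\ref{lem:cr}, this tends to $\beta^\top\xi$ and is bounded in absolute value by a constant times $\|\xi\|$. The conditional variance is bounded and tends to $1$, by the same lemma applied to $T$ and $T^2$. Hence $\E(\hat x-x)^2\to1$.

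The Gaussian mechanism \eqref{gauss} for the stacked system has Fisher information $P_u=\Sh J_u\Sh$ for $\xi$. The van Trees inequality \citep{gill1995} bounds its minimum MSE matrix for $\xi$ from below by $(t^{-2}I+P_u)^{-1}$. Theorem~\ref{thm:bayes} and $K\to\infty$ therefore give
\[
\beta^\top(t^{-2}I+P_u)^{-1}\beta\le C(u),\qquad
\int_0^\infty e^{-u}\beta^\top(t^{-2}I+P_u)^{-1}\beta\dd u\le1 .
\]

The components of $\Sh w+\sqrt u\,d$ in the range and the kernel of $S$ are independent. So $J_u$ preserves both subspaces. As $t\to\infty$, it follows that $\beta^\top(t^{-2}I+P_u)^{-1}\beta$ increases to $\beta^\top P_u^+\beta=\alpha^\top J_u^{-1}\alpha$. Thus
\[
\alpha^\top J_u^{-1}\alpha\le C(u),\qquad\alpha^\top\bar N\alpha\le1 .
\]
By the Cauchy--Schwarz inequality, for every $v\in\R^m$,
\[
(v^\top\beta)^2\le C(u)\,v^\top P_uv,\qquad
(v^\top\beta)^2\le v^\top\Sh\bar N^{-1}\Sh v .
\]
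Bounded centered functions are dense among centered functions in $L^2$. So the supremum of $(v^\top\beta)^2$ over $T$ is $\E_\eta(v^\top\dot\ell_\eta)^2$. Taking $v$ in the range of $H$ proves both claims.
\end{proof}

\begin{cor}\label{cor:crlb}
Suppose Assumption~\ref{as:lc} holds and $H^\top SH$ is invertible. For every mechanism in $\CS$ and every regular unbiased estimate,
\[
\Cov(\hat\theta)\ge\Sigma_{\rm G}/C_*\qquad\text{and}\qquad\Cov(\hat\theta)\ge\Sigma_{\rm av}.
\]
If $J(w)$ is finite, then $\Sigma_{\rm av}\ge\Sigma_{\rm PPCR}$.
\end{cor}

\begin{proof}
The first two claims follow from Theorem~\ref{thm:crlb} and the Cram\'er--Rao inequality. For the last, we use the data processing argument of \citet{zamir1998}. With $A=[\Sh\ \ \sqrt u\,I]$, data processing gives $A^\top J_uA\le\diag\{J(w),I\}$. A matrix and its transpose have the same norm, so this is equivalent to
\[
J_u^{-1}\ge A\diag\{J(w)^{-1},I\}A^\top=\Sh J(w)^{-1}\Sh+uI .
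\]
Integrating against $e^{-u}$ gives $\bar N\ge\Sh J(w)^{-1}\Sh+I$.
\end{proof}

\begin{rem}
For independent scalar noises and diagonal $S$, the matrix $J_u$ is diagonal. Each of its entries is a one-dimensional integral, and $\Sigma_{\rm G}^{-1}$ and $\Sigma_{\rm av}^{-1}$ are sums of one term per measurement.
\end{rem}

\subsection{Attainability in Finite Samples and Under Sequential Release}

A CRLB need not be attained by any estimate. The next result compares errors that are actually achieved.

Let $H^\top SH$ be invertible. Put $A=\Sh H$ and $\tilde w=\Sh w+d$, so that $G_1=A\theta+\tilde w$. Split the noise into
\[
\varepsilon=A^+\tilde w,\qquad r=(I-AA^+)\tilde w=(I-AA^+)G_1 .
\]
The residual $r$ is observed. The estimate of \citet{pitman1939} is
\[
\hat\theta_{\rm P}=A^+G_1-\E[\varepsilon\mid r].
\]
Its error is $\varepsilon-\E[\varepsilon\mid r]$. So it is unbiased, with covariance $\Sigma_{\rm P}=\M(\varepsilon\mid r)$ at every $\theta$.

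\begin{thm}\label{thm:minimax}
Suppose Assumption~\ref{as:lc} holds and $H^\top SH$ is invertible. For every mechanism in $\CS$, every estimate $\hat\theta(z)$ and every $W\ge0$,
\[
\sup_{\theta\in\R^n}\E\big[(\hat\theta-\theta)^\top W(\hat\theta-\theta)\mid\theta\big]\ge\frac{\trace(W\Sigma_{\rm P})}{C_*}.
\]
\end{thm}

\begin{proof}
Draw $\theta\sim\N(0,t^2I_n)$ independently of $w$. Then $y$ has a log-concave density. By Theorem~\ref{thm:bayes}, the supremum is at least $\trace(W\M(\theta\mid G_1))/C_*$.

Observing $G_1$ is equivalent to observing $(\theta+\varepsilon,r)$. Hence $\M(\theta\mid G_1)=\M(\varepsilon\mid\theta+\varepsilon,r)$. The total variation distance between the laws of $(\varepsilon,r,\theta+\varepsilon)$ and $(\varepsilon,r,\theta)$ is at most $\E\|\varepsilon\|/t$. By Lemma~\ref{lem:cont},
\begin{equation}\label{eq:flat}
\M(\theta\mid G_1)\to\M(\varepsilon\mid r)=\Sigma_{\rm P}\qquad(t\to\infty),
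\end{equation}
which proves the theorem.
\end{proof}

\citet{ke2025} suggest filtering as a further application of their theory. Consider
\begin{equation}\label{ss}
x_{k+1}=A_kx_k+v_k,\qquad y_k=H_kx_k+w_k,
\end{equation}
and put $\bar Y_k=\col\{y_1,\dots,y_k\}$. Their recursive privacy levels and sequential Gaussian mechanism can be written as
\begin{equation}\label{seq}
\bar S_k=\diag\{\bar S_{k-1},0\}+\Phi_kS_k\Phi_k^\top,\qquad
z_k=S_k\Phi_k^\top\bar Y_k+d_k .
\end{equation}
Here $S_k\ge0$ and $U_k$ are given, $\Phi_k=\col\{U_kS_k^+,I\}$, $\Phi_1=I$, $\bar S_1=S_1$, and the $d_k\sim\N(0,S_k)$ are independent.

\begin{cor}\label{cor:filter}
In \eqref{ss}, let $x_1$, the $v_k$ and the $w_k$ be independent and log-concave, and let each $w_k$ have a density. For every $k$ and every mechanism in $\mathcal C_{\bar S_k}$ acting on $\bar Y_k$, with output $z$,
\[
\M(x_k\mid z_1,\dots,z_k)\le C_*\,\M(x_k\mid z).
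\]
\end{cor}

\begin{proof}
The vector $\bar Y_k$ has a log-concave density. Let $\zeta_k=\sum_{j\le k}\Phi_jz_j$, with each term padded by zeros. As a function of $\bar Y_k$, the likelihood of $z_1,\dots,z_k$ is proportional to
\[
\exp\big(\zeta_k^\top\bar Y_k-\bar Y_k^\top\bar S_k\bar Y_k/2\big).
\]
Given $\bar Y_k$, the sufficient statistic $\zeta_k$ has law $\N(\bar S_k\bar Y_k,\bar S_k)$. The same holds for the sufficient statistic $\bar S_k^{1/2}G_1$ of \eqref{gauss} at level $\bar S_k$. So $\M(x_k\mid z_1,\dots,z_k)=\M(x_k\mid G_1)$, and Theorem~\ref{thm:bayes} applies.
\end{proof}

\begin{rem}
The competing mechanism may know the model, may see all of $\bar Y_k$ before releasing anything, and may be designed for the single time $k$. The mechanism \eqref{seq} is causal and uses only the privacy levels. The noise laws are needed only by the estimator.
\end{rem}

\subsection{Sharpness of the Factor}

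In Step 3 of Proposition~\ref{prop:key}, near equality calls for a target that oscillates at one frequency. Log-concavity allows each noise component only a tiny oscillating effect. The construction below adds many such effects until they dominate the error.

\begin{thm}\label{thm:sharp}
For every $u>0$ and $\epsilon>0$, there is a system \eqref{sys} with $n=1$, $S=I$ and a smooth positive log-concave $f_w$ that has the following property. There is a mechanism in $\CS$ of the form
\[
z=q(y)+d',\qquad d'\sim\N(0,1),\quad q:\R^m\to\R\text{ smooth and $1$-Lipschitz},
\]
and a regular unbiased estimate $\hat\theta(z)$, with variance independent of $\theta$, such that
\begin{equation}\label{eq:sharp}
\Var(\hat\theta)\,\I_{G_u}(\theta)\le1/C(u)+\epsilon .
\end{equation}
Consequently, $C(u)$ cannot be lowered in \eqref{eq:bayes} or \eqref{eq:F1}, and $C_*$ cannot be lowered in Corollary~\ref{cor:crlb}, Theorem~\ref{thm:minimax} or Corollary~\ref{cor:filter}.
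\end{thm}

\begin{proof}
Fix $\lambda,\sigma,\delta>0$, and put $\omega=\sqrt\lambda$ and $\kappa=e^{-2\lambda\sigma^2}$. In Steps 1--3 these parameters stay fixed while $K\to\infty$.

\textbf{Step 1: the system.}
Let $\xi_1,\xi_2,\dots$ be independent $\N(0,\sigma^2)$ variables and $\xi=\col\{\xi_1,\dots,\xi_K\}$. Define
\[
\Psi(\xi)=\sqrt{\frac2K}\sum_{k=1}^K\sin(\omega\xi_k),\qquad B=\frac{\sqrt{K/2}}{\lambda\sigma^2}.
\]
Then $\|B\nabla^2\Psi\|\le\sigma^{-2}$, $\E\Psi=0$ and $\E\Psi^2=1-\kappa$. Let $v_1$ have density $e^{-|s|}/2$ and let $v_2\sim\N(0,1)$, with all variables independent. Set
\[
w_0=B\Psi(\xi)+v_1+B\sqrt\delta\,v_2,\qquad w=\col\{w_0,\xi\},\qquad H=\col\{1,0,\dots,0\}.
\]
So $y=\col\{y_0,\xi\}$ with $y_0=\theta+w_0$.

Up to a constant, the negative log-density of $(B\Psi(\xi)+v_1,\xi)$ at $(s,\xi)$ is
\[
\frac{\|\xi\|^2}{2\sigma^2}+|s-B\Psi(\xi)|
=\max_{\pm}\Big\{\frac{\|\xi\|^2}{2\sigma^2}\pm\big(s-B\Psi(\xi)\big)\Big\}.
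\]
Both functions in the maximum are convex. Adding $B\sqrt\delta\,v_2$ preserves log-concavity and makes the density smooth.

\textbf{Step 2: a tailored mechanism.}
Let
\[
Q=\|\nabla\Psi\|^2=\frac{2\lambda}K\sum_{k=1}^K\cos^2(\omega\xi_k),\qquad\bar\lambda=\lambda(1+\kappa)+2\delta .
\]
Then $Q\to\lambda(1+\kappa)$ in probability, and $\|\nabla Q\|\le2\lambda\omega/\sqrt K$ everywhere. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,\bar\lambda-\delta]$ and $0$ on $[\bar\lambda,\infty)$. Put
\[
h=\chi(Q)\,K^{1/4}\tanh(K^{-1/4}\Psi).
\]
At every point of $\R^K$,
\[
\|\nabla h\|\le l_K:=\sqrt{\bar\lambda}+2\lambda\omega K^{-1/4}\sup|\chi'| .
\]
The function $h$ is odd, so $\E h=0$. Also $|h-\Psi|\le|\Psi|$, $h-\Psi\to0$ in probability, and $\E\Psi^4$ is bounded. Hence $\E(h-\Psi)^2\to0$.

With $c=1/(1+\lambda)$ and $L=(1+c^2B^2l_K^2)^{1/2}$, define
\[
q(y)=\frac{y_0-cBh(\xi)}L,\qquad z=q(y)+d',\qquad\hat\theta=Lz .
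\]
Then $\|\nabla q\|\le1$, so $\I_z(y)=\nabla q\nabla q^\top\le I$ for every $y$. Moreover,
\[
\hat\theta-\theta=B(\Psi-ch)+v_1+B\sqrt\delta\,v_2+Ld' .
\]
This error is centered, does not depend on $\theta$, and has an independent Gaussian summand. So $\hat\theta$ is regular and unbiased. Since $B\to\infty$,
\begin{equation}\label{eq:var}
\Var(\hat\theta)/B^2\to(1-c)^2(1-\kappa)+\delta+c^2\bar\lambda .
\end{equation}

\textbf{Step 3: the Gaussian mechanism.}
It releases $\theta+w_0+\sqrt u\,d_0$ and $\zeta_k=\xi_k+\sqrt u\,d_k$, $1\le k\le K$. The law of $\zeta$ does not depend on $\theta$. Therefore
\[
\I_{G_u}(\theta)=B^{-2}\,\E\,J(X_K+\sqrt\delta\,v_2\mid\zeta),\qquad
X_K=\Psi-\E[\Psi\mid\zeta]+\frac{v_1+\sqrt u\,d_0}B ,
\]
where $J(\cdot\mid\zeta)$ is the Fisher information of the conditional law.

Given $\zeta$, the $\xi_k$ are independent with laws $\N(\rho\zeta_k,\rho u)$, where $\rho=\sigma^2/(\sigma^2+u)$. Thus $\E[\sin\omega\xi_k\mid\zeta]=e^{-\lambda\rho u/2}\sin(\omega\rho\zeta_k)$, and
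\[
\tau:=2\,\E\Var(\sin\omega\xi_1\mid\zeta_1)=1-\kappa-e^{-\lambda\rho u}(1-\kappa^\rho).
\]
By the strong law, $\Var(\Psi\mid\zeta)\to\tau$ almost surely. The summands of $\Psi$ are uniformly $O(K^{-1/2})$. So, by Lindeberg's theorem, the conditional law of $X_K$ converges weakly to $\N(0,\tau)$ almost surely. Lemma~\ref{lem:fisher} and bounded convergence give
\begin{equation}\label{eq:info}
B^2\,\I_{G_u}(\theta)\to1/(\tau+\delta).
\end{equation}

\textbf{Step 4: conclusion.}
Multiply \eqref{eq:var} and \eqref{eq:info}, and then let $\sigma\to\infty$ and $\delta\to0$. The product tends to
\[
\frac{(1-c)^2+c^2\lambda}{1-e^{-u\lambda}}=\frac1{(1-e^{-u\lambda})(1+1/\lambda)} .
\]
Its infimum over $\lambda$ is $1/C(u)$, which proves \eqref{eq:sharp}.

Since $\I_z(\theta)\ge1/\Var(\hat\theta)$, the constants in \eqref{eq:F1} and Corollary~\ref{cor:crlb} are sharp. Under the prior $\N(0,t^2)$ we have $\M(\theta\mid z)\le\Var(\hat\theta)$, while the van Trees inequality gives $\M(\theta\mid G_u)\ge(t^{-2}+\I_{G_u}(\theta))^{-1}$. Letting $t\to\infty$ shows sharpness in \eqref{eq:bayes}, and in Corollary~\ref{cor:filter} with $k=1$. Together with \eqref{eq:flat}, it also gives $\Sigma_{\rm P}\ge1/\I_{G_1}(\theta)$. So Theorem~\ref{thm:minimax} is sharp too.
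\end{proof}

\begin{rem}
The tailored mechanism does not exploit a weakness of the Fisher metric. Since $q$ is $1$-Lipschitz, telling $y$ from $y'$ is at least as hard as telling $\N(0,1)$ from $\N(\|y-y'\|,1)$. This is the same guarantee that $G_1$ provides in the sense of Gaussian differential privacy \citep{dong2022}. Note also that $C(u)>1$ for every $u>0$. Thus no fixed relaxation $S/u$ of the privacy level lets the Gaussian mechanism match all of $\CS$ on every log-concave system.
\end{rem}

\section{Analytical Examples}\label{sec:ex}

In this section $m=n=1$ and $H=S=1$. The standard normal density and distribution function are $\phi$ and $\Phi$.

\subsection{Exponential Measurement Noise}

Let $E_a$ be exponential with rate $a$. Let $X$ be independent of it, with a smooth positive density $f$ and finite $J(X)$. The density of $E_a+X$ is $p(s)=a\int_0^\infty e^{-at}f(s-t)\dd t$, and it satisfies $p'=a(f-p)$. Hence
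\begin{equation}\label{eq:exp}
J(E_a+X)=a^2\Big(\int f^2/p-1\Big).
\end{equation}
The integral is finite because $J(E_a+X)\le J(X)$. As $a\downarrow0$, $p/a$ increases to the distribution function $F$ of $X$. By dominated convergence, $J(E_a+X)/a\to\int f^2/F$. For $X\sim\N(0,1)$ this reads
\[
j(a):=J(E_a+X)\sim c_0\,a,\qquad c_0=\int\phi^2/\Phi\approx0.9032 .
\]

Take $w=E_a+a^2X$ with $X\sim\N(0,1)$. Its density is smooth and log-concave. By scaling, $J(w)=a^{-4}j(a^3)\to\infty$. Also $J_u\le j(a)$ for $u\ge1$. As $a\downarrow0$, therefore,
\[
\Sigma_{\rm PPCR}=1+\frac1{J(w)}\to1,\qquad
\Sigma_{\rm G}\ge\frac1{j(a)}\to\infty,\qquad
\Sigma_{\rm av}\ge\frac{e^{-1}}{j(a)}\to\infty .
\]
Both bounds of Corollary~\ref{cor:crlb} exceed $\Sigma_{\rm PPCR}$ by an arbitrarily large factor.

The Gaussian mechanism can already be beaten in this scalar setting. Take $w=E_a$, and add Gumbel privacy noise with $F(s)=\exp(-e^{-s})$. This noise has Fisher information $1$, and $\int f^2/F=1$. So $\I_z(\theta)/\I_{G_1}(\theta)\to1/c_0\approx1.107$.

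\subsection{Nearly Gaussian Noise That Is Not Log-Concave}

For large $\omega$, let $\sigma=\omega^4$ and
\[
f_w(s)=\sigma^{-1}\phi(s/\sigma)\,(1+\omega^{-3}\sin\omega s).
\]
The function $\ln f_w$ differs from a Gaussian log-density by $O(1/\omega)$, uniformly and together with its first two derivatives.

Put $\rho=\sigma^2/(\sigma^2+1)$. The density of $w+d$ is the $\N(0,\sigma^2+1)$ density multiplied by $1+\omega^{-3}e^{-\rho\omega^2/2}\sin(\rho\omega s)$. Its logarithmic derivative is $-s/(\sigma^2+1)+O(e^{-\omega^2/3})$. Hence $\I_{G_1}(\theta)=O(\omega^{-8})$.

Now release
\[
z=\omega^{-1}\col\{\cos\omega y,\sin\omega y\}+\N(0,I_2).
\]
Then $\I_z(y)=1$ and $\Cov(z)\le2I_2$. The derivative of $\E z$ in $\theta$ has norm
\[
|\E e^{\mathrm i\omega w}|\ge\E\sin\omega w=\omega^{-3}(1-e^{-2\omega^2\sigma^2})/2\ge\omega^{-3}/4 .
\]
The Cram\'er--Rao inequality gives $\I_z(\theta)\ge\omega^{-6}/32$ for every $\theta$. So $\I_z(\theta)/\I_{G_1}(\theta)\to\infty$, and Assumption~\ref{as:lc} cannot be dropped from Theorem~\ref{thm:crlb}.

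\section{Conclusion}\label{sec:concl}

For linear systems with log-concave noise and privacy constraint $\I_z(y)\le S$, the supremum of the gain over the Gaussian mechanism is exactly $C_*=1.2984\ldots$. The value is the same for Fisher information, Bayesian MSE and minimax MSE. The optimality theorem of \citet{ke2025} thus extends from Gaussian to log-concave noise at a cost that is now known exactly.

The extremal systems use dependent noise components. For independent scalar log-concave noises, the results above place the best factor for Fisher information between $1/c_0\approx1.107$ and $C_*$. Its exact value remains open.

\appendix
\section{Supplementary Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cr}]
A weak gradient vanishes almost everywhere on the zero set of the function. Hence $\int\|\nabla_yp\|\dd\nu=\E[\|\ell\|\mid y]\le\sqrt{\trace S}$ for almost every $y$. By Fubini's theorem applied with test functions, $g$ has the bounded weak gradient $\int T\,\nabla_yp\dd\nu=\E[T\ell\mid y]$. So $g$ has a Lipschitz version.

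Taking $T=1$ shows that $\E[\ell\mid y]=0$. Thus $\nabla g=\E[(T-g)\ell\mid y]$, and the Cauchy--Schwarz inequality gives \eqref{eq:cr}.

Finally, $\E_\eta T=\int g(\eta+w)f_w(w)\dd w$ has gradient $\int\nabla g(y)f_w(y-\eta)\dd y=\E_\eta[T\dot\ell_\eta]$. This gradient is bounded. It is continuous because translation is continuous in $L^1$.
\end{proof}

\begin{lem}\label{lem:cont}
Let $x$ and $x'$ be real and square integrable.
\begin{enumerate}[label={\rm\roman*)},leftmargin=2em]
\item $|\M(x\mid z)^{1/2}-\M(x'\mid z)^{1/2}|\le(\E(x-x')^2)^{1/2}$.
\item If $|x|,|x'|\le b$ and the laws of $(x,z)$ and $(x',z')$ are within total variation distance $\Delta$, then $|\M(x\mid z)-\M(x'\mid z')|\le4b^2\Delta$.
\item If the total variation distance between the laws of $(x,z_j)$ and $(x,z_j')$ tends to $0$, then $\M(x\mid z_j)-\M(x\mid z_j')\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Claim i) holds because $\M^{1/2}$ is the distance to a subspace of $L^2$. For ii), restrict to estimates with values in $[-b,b]$; their loss lies in $[0,4b^2]$. For iii), clip $x$ to $[-b,b]$ and apply ii). By i), the clipping error tends to $0$ as $b\to\infty$, uniformly in $j$.
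\end{proof}

The identities in the next proof are those of \citet[Proposition~2.3 and equations (32)--(33)]{kp2021}. They are derived here for completeness.

\begin{lem}\label{lem:block}
Let $Y$ be bounded with a log-concave density, and let $\psi$ be bounded. Then the matrix $R(u)$ in the proof of Proposition~\ref{prop:key} is smooth for $u>0$ and satisfies \eqref{eq:block}.
\end{lem}

\begin{proof}
Write the density of $Y_u$ as $p=e^{-V}$. The function $V$ is convex in the space variable. For $\alpha,\beta\in\R^r$, let
\[
h(u,s)=\E[\alpha^\top\psi(Y)\mid Y_u=s],\qquad k(u,s)=\E[\beta^\top\psi(Y)\mid Y_u=s].
\]
Since $Y$ is bounded, all derivatives of $h$, $k$ and $V$ grow at most polynomially in $s$, and $p$ has Gaussian tails. Both facts hold locally uniformly in $u>0$. They justify the differentiations and integrations by parts below.

Define
\[
\mathcal L=-\Delta+\nabla V\cdot\nabla,\qquad
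\mathcal D=\partial_u-\tfrac12\Delta+\nabla V\cdot\nabla .
\]
Since $\partial_up=\frac12\Delta p$ and $\int(\mathcal LF)\,p=0$, we have $\frac{\mathrm d}{\mathrm du}\int Fp=\int(\mathcal DF)\,p$. The products $hp$ and $kp$ solve the same heat equation as $p$, so $\mathcal Dh=\mathcal Dk=0$. Differentiating in space gives $\mathcal D\nabla h=-\nabla^2V\,\nabla h$. The product rule then yields
\[
\mathcal D(hk)=-\nabla h\cdot\nabla k,\qquad
\mathcal D\|\nabla h\|^2=-\|\nabla^2h\|_F^2-2\nabla h^\top\nabla^2V\,\nabla h .
\]
Since $\beta^\top R\alpha=\int hk\,p$, it follows that
\begin{align*}
\beta^\top R'\alpha&=-\int\nabla h\cdot\nabla k\;p=-\int k\,(\mathcal Lh)\,p,\\
\alpha^\top R''\alpha&=\int\big(\|\nabla^2h\|_F^2+2\nabla h^\top\nabla^2V\,\nabla h\big)\,p .
\end{align*}
In particular $R'\le0$. Bochner's formula states that
\[
\int(\mathcal Lh)^2p=\int\big(\|\nabla^2h\|_F^2+\nabla h^\top\nabla^2V\,\nabla h\big)\,p .
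\]
Therefore
\[
\alpha^\top R''\alpha+2\beta^\top R'\alpha+\beta^\top R\beta
=\int(\mathcal Lh-k)^2p+\int\nabla h^\top\nabla^2V\,\nabla h\;p\ge0 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:fisher}
Let real random variables $X_K$ converge weakly to $X$, and let $v\sim\N(0,\delta)$ be independent of them. Then $J(X_K+v)\le1/\delta$ and $J(X_K+v)\to J(X+v)$.
\end{lem}

\begin{proof}
Let $\gamma$ be the density of $v$. Put $p_K(s)=\E\gamma(s-X_K)$ and $b_K(s)=\E[(\gamma'^2/\gamma)(s-X_K)]$, and define $p$ and $b$ in the same way from $X$. By weak convergence, $p_K\to p>0$, $p_K'\to p'$ and $b_K\to b$ pointwise. The Cauchy--Schwarz inequality gives $p_K'^2/p_K\le b_K$. Also $\int b_K=\int b=1/\delta$. The generalized dominated convergence theorem finishes the proof.
\end{proof}

\end{document}
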